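# A CUBE-ROOT LOWER BOUND FOR STRONGLY PSEUDOMONOTONE EQUILIBRIUM PROBLEMS, SHARP FOR A FIXED PRODUCT OF THE LIPSCHITZ-TYPE CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $\beta$-strongly pseudomonotone equilibrium problems with Lipschitz-type constants $L_2\le L_1$, and count the sections $f(x,\cdot)$ that a method must examine to reduce a bound on the distance to the solution from $R$ to $\varepsilon$. For fixed $\kappa=\sqrt{L_1L_2}/\beta\ge2$, large $L_1/\beta$ and $R/\varepsilon$, and unrestricted dimension, this number has exact order $(L_1/\beta)^{1/3}\log(R/\varepsilon)$. The lower bound allows randomization and unlimited computation. For bifunctions that are also monotone, $O(\kappa\log(R/\varepsilon))$ sections suffice.

**Key words:** *strongly pseudomonotone equilibria, Lipschitz-type condition, lower bound, oracle complexity.*

**Mathematics Subject Classification:** *65K10, 90C33, 90C60.*

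## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal and be convex in its second variable. The associated equilibrium problem is
$$\text{Find }x^*\in C:\ f(x^*,y)\ge0\quad\forall y\in C.\tag{EP}$$
We study it when $f$ is $\beta$-strongly pseudomonotone,
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\beta\|x-y\|^2\quad\forall x,y\in C,\tag{1.1}$$
and satisfies Mastroeni's Lipschitz-type condition [7],
$$f(x,z)\le f(x,y)+f(y,z)+L_1\|x-y\|^2+L_2\|y-z\|^2\quad\forall x,y,z\in C.\tag{1.2}$$
Here $\beta,L_1,L_2>0$. We write
$$L:=\sqrt{L_1L_2},\qquad\kappa:=L/\beta,\qquad\chi:=L_1/\beta .$$

Duc, Muu and Quy [2, Theorem 4.4] proved that, if $L_2<\beta$, the iteration
$$x^{k+1}=\operatorname{argmin}_{y\in C}\{\rho f(x^k,y)+\tfrac12\|y-x^k\|^2\},\qquad0<\rho\le1/(2L_1),$$
converges linearly with ratio $[1+2\rho(\beta-L_2)]^{-1/2}$. For $L_2\le\beta/2$ and $\chi\ge1$, this reduces the error from $R$ to $\varepsilon$ in $O(\chi\log(R/\varepsilon))$ iterations. The estimate stays of that order as $L_2\to0$. Hieu [3] added inertia to the method. Golden ratio algorithms [4, 5] converge linearly without the restriction $L_2<\beta$, but the stepsize in [4] is still of order $1/\max\{L_1,L_2\}$.

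The lower bounds known to us come from strongly monotone affine problems and have order $\kappa\log(R/\varepsilon)$ (see e.g. [13]). For a variational inequality with a Lipschitz operator, the constants in (1.2) can be traded against each other with their product fixed [2, Section 2]. One might therefore expect that a good method depends on $\kappa$ alone.

We show that this is true for monotone bifunctions and false in the class of [2]. Our measure of cost is the number of sections $f(x,\cdot)$ examined. For $L_2\le L_1$ and $\kappa\ge2$ the results are as follows.

- If $\chi\ge500^3$, every method needs at least $\frac1{300}\chi^{1/3}\log\frac{R}{4\varepsilon}$ sections on some problem posed on an orthant of large dimension (Theorem 3.4).
- There is a deterministic method that always succeeds with $O(\kappa^{5/3}\chi^{1/3}\log(R/\varepsilon))$ sections (Theorem 4.9).
- If $f$ is also monotone, $O(\kappa\log(R/\varepsilon))$ sections suffice (Proposition 4.1).

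For fixed $\kappa$ and large $\chi$ we have $L_2=\kappa^2\beta/\chi\le\beta/2$, so these problems are covered by [2]. In this range the exponent $1$ of $\chi$ can be lowered to $1/3$ and no further. The upper bound counts information only: one of its steps, performed on sections already known, is not a convex program.

Some tools are borrowed. Hiding a chain of coordinates is the device of Nemirovski and Yudin [8]. We use geometric weights as in [9], and we randomize the chain as in [12]. A fractional exponent of similar origin appears for the local ball oracle of Carmon et al. [1]. The difficulty here is that a section is global information, and that all sections must fit together in (1.1) and (1.2). Algorithm 4.4 adapts Nesterov's acceleration [9] and the projections of level methods [6] to a setting without an objective function.

Section 2 fixes the assumptions and the model of computation. Section 3 contains the example and the lower bound. The algorithms are given in Section 4.

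## 2 Preliminaries

As in [2], we make the following assumptions:

(A1) $f(\cdot,y)$ is upper semicontinuous for every $y\in C$;

(A2) $f(x,\cdot)$ is lower semicontinuous, convex and subdifferentiable on $C$ for every $x\in C$.

Let $\mathcal F(\beta,L_1,L_2)$ be the class of bifunctions that vanish on the diagonal and satisfy (A1), (A2), (1.1) and (1.2). For each of them (EP) has a unique solution $x^*$ [2, Proposition 3.2], and (1.1) gives
$$f(x,x^*)\le-\beta\|x-x^*\|^2\quad\forall x\in C.\tag{2.1}$$
A bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. The rescaling $f(x,y)\mapsto s^{-2}f(sx,sy)$, $s>0$, preserves $\beta$, $L_1$ and $L_2$. We denote closed balls by $B(x,s)$ and the projection onto $S$ by $P_S$.

**Definition 2.1.** A *method* is given $C,\beta,L_1,L_2$, a point $x^0\in C$ and a number $R\ge\|x^0-x^*\|$. It queries points of $C$ one after another. The reply to a query $x$ is the whole *section* $f(x,\cdot):C\to\mathbb R$. The queries and the output may depend in any way on the earlier replies and on a random seed.

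Thus any number of auxiliary programs or subgradients for a known section are free. The algorithms of [2] use one section per iteration.

Two facts will be used often.

(F1) Let $u$ lie strictly between $u'$ and $u''$ on a segment. If $f(u,u')\le0$, then $f(u,u'')\ge0$ by convexity, and hence $f(u'',u)\le0$ by (1.1). If $f(u,u')<0$, then $f(u,u'')>0$.

(F2) A section is continuous on every segment or triangle in $C$, since a finite lower semicontinuous convex function on a simplex is continuous [11, Theorem 10.2]. It attains its minimum on every nonempty bounded closed convex subset of $C$.

## 3 A Lower Bound

We construct a strongly convex function $\varphi$ whose values above a given level reveal only the largest coordinates of its minimizer. We then build a bifunction whose section at $x$ shows $\varphi$ only down to slightly below the level $\varphi(x)$.

### 3.1 The Example

Fix integers $N\ge9$ and $n\ge M\ge1$, and an injection $\pi:\{1,\dots,M\}\to\{1,\dots,n\}$. Let $C=\mathbb R^n_+$ and
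$$q:=1-\frac1N,\qquad t_k:=q^{2k},\qquad\sigma:=\frac1{32\sqrt N},\qquad\mu:=\frac{\sigma^2}N=\frac1{1024N^2}.$$
Put $p^k:=\sum_{1\le j\le\min\{k,M\}}q^je_{\pi(j)}$ and $p:=p^M$. Since $1-q^2\ge1/N$,
$$\|p-p^k\|\le\sqrt N\,q^{k+1}\quad(k\ge0).\tag{3.1}$$
For $\lambda>0$, let $c_\lambda$ be obtained from $p$ by replacing all entries smaller than $4\lambda$ by zero. Set $d_\lambda(z):=\sigma\|z-c_\lambda\|$ and $d(z):=\sigma\|z-p\|$. By (3.1),
$$|d_\lambda-d|\le\lambda/8.\tag{3.2}$$
For $k\ge1$ and $z\in\mathbb R^n$ define
$$g_k(z):=\max_{j\le\min\{k,M\}}(q^j-z_{\pi(j)})_+,\qquad\psi_{k,\lambda}:=2\lambda\max\{g_k,d_\lambda\}-\lambda^2+\frac{d_\lambda^2}N,$$
$$\varphi_k:=\sup_{\lambda\ge q^k/4}\psi_{k,\lambda},\qquad\varphi:=\sup_{\lambda>0}\psi_{M,\lambda}.$$
Then $\varphi_k\le\varphi_{k+1}\le\varphi$, and all these functions remain convex after subtracting $\mu\|\cdot\|^2$. The function $\varphi_k$ depends only on the values $\pi(j)$ with $j\le k$.

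**Lemma 3.1.**

(i) *$\varphi$ is finite, $\varphi(p)=0$, $\varphi\ge g_M^2$ and $\varphi\ge\frac45d^2$.*

(ii) *If $z\in C$ and $\varphi(z)\ge t_k$, then $\varphi_k(z)=\varphi(z)$. Moreover, $\varphi-\varphi_k\le2t_k$ on $C$.*

(iii) *If $\varphi_k(z)=\varphi(z)=s^2$ with $s>0$, then $\varphi_k(y)\ge s^2-10s\|y-z\|$ for all $y$.*

*Proof.* Fix $z$ and let $m:=\max\{g_M(z),d(z)\}$. By (3.2),
$$\psi_{k,\lambda}(z)\le2\lambda(m+\lambda/8)-\lambda^2+\tfrac19(m+\lambda/8)^2,\tag{3.3}$$
and the right side is negative when $\lambda\ge4m$.

(i) Inequality (3.3) shows that $\varphi$ is finite and $\varphi(p)\le0$. The two lower estimates follow by maximizing $2\lambda g_M-\lambda^2$ and $2\lambda d-\frac54\lambda^2$ over $\lambda$. In particular $m\le\frac98s$, where $s:=\sqrt{\varphi(z)}$.

(ii) Let $s\ge q^k$. If $\lambda<q^k/4$, then $m+\lambda/8\le1.2s$, and (3.3) gives $\psi_{M,\lambda}(z)\le0.76s^2$.

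Suppose next that $\psi_{M,\lambda}(z)\ne\psi_{k,\lambda}(z)$. Then $g_M(z)>\max\{g_k(z),d_\lambda(z)\}$. Since $z\ge0$, this forces $g_M(z)\le q^{k+1}$, so
$$\psi_{M,\lambda}(z)\le(1+1/N)g_M(z)^2\le qs^2 .$$
Neither kind of term affects the supremum $s^2$. Hence $\varphi_k(z)=\varphi(z)$. The second assertion follows because $\varphi_k\ge-t_k/16$.

(iii) If $\psi_{k,\lambda}(z)\ge0$, then $\lambda\le4m\le4.5s$. For such $\lambda$, the function $2\lambda\max\{g_k,d_\lambda\}$ is $9s$-Lipschitz, and the gradient of the convex function $d_\lambda^2/N$ at $z$ has norm $2\sigma d_\lambda(z)/N\le s$. Thus $\psi_{k,\lambda}(y)\ge\psi_{k,\lambda}(z)-10s\|y-z\|$. Take the supremum over such $\lambda\ge q^k/4$. □

We now interpolate between the $\varphi_k$. Put $\Phi_{t_k}:=\varphi_{k+2}$ for $k\ge0$, and let $\Phi_t$ be affine in $t$ on each interval $[t_{k+1},t_k]$. Put $\Phi_t:=\varphi_2$ for $t\ge1$, and $\Phi_0:=\varphi$.

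**Lemma 3.2.** *For $x,y\in C$ and $0\le t\le t'$:*

(a) *$\Phi_t(y)\le\varphi(y)$, with equality if $\varphi(y)\ge q^2t$;*

(b) *$0\le\Phi_t(y)-\Phi_{t'}(y)\le2N(t'-t)$;*

(c) *$\varphi(y)-\Phi_{\varphi(x)}(y)\le100N\|x-y\|^2$.*

*Proof.* Statements (a) and (c) are trivial at level $0$. For $t>0$, let $k\ge0$ be the least index with $t\ge t_{k+1}$. Then $\varphi_{k+2}\le\Phi_t\le\varphi$ and $q^2t\ge t_{k+2}$, so Lemma 3.1(ii) gives (a). The same lemma gives
$$0\le\varphi_{k+3}-\varphi_{k+2}\le2t_k\le2N(t_k-t_{k+1})$$
and $\varphi_k\to\varphi$ on $C$. This proves (b).

For (c), let $t=s^2=\varphi(x)>0$. By (a) we may assume $\varphi(y)<q^2t$. Applying Lemma 3.1(iii) to $\varphi_{k+2}$, we get
$$s^2/N\le t-\varphi(y)\le t-\Phi_t(y)\le10s\|x-y\|.$$
Hence $s\le10N\|x-y\|$, and $\varphi(y)-\Phi_t(y)\le t-\Phi_t(y)\le100N\|x-y\|^2$. □

Define
$$\begin{aligned}h(x,y)&:=\Phi_{\varphi(x)}(y)-\varphi(x)+2N\big(\varphi(y)-\varphi(x)\big)_+,\\ f(x,y)&:=\frac\beta\mu\,h(x,y)-\beta\|y-x\|^2.\end{aligned}\tag{3.4}$$
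The last term of $h$ pays for the information that is lost when the first argument moves to a higher level. Pseudomonotonicity tolerates this term because it does not change the sign of $h$.

**Proposition 3.3.** *If $L_1\ge102400N^3\beta+\beta^2/L_2$, then the bifunction $f$ in (3.4) belongs to $\mathcal F(\beta,L_1,L_2)$, and $x^*=p$.*

*Proof.* By Lemma 3.2(b), $f$ is continuous on $C\times C$. Each section is the restriction of a finite convex function on $\mathbb R^n$. So (A1) and (A2) hold.

By Lemma 3.2(a), $h(x,y)$ has the sign of $\varphi(y)-\varphi(x)$. In particular $f(x,x)=0$. If $f(x,y)\ge0$, then $h(x,y)\ge0$, and therefore $h(y,x)\le0$. This is (1.1). Also $h(p,y)\ge\varphi(y)\ge\frac45d(y)^2\ge\mu\|y-p\|^2$, so $p$ solves (EP).

To check (1.2), put $a=\varphi(x)$, $b=\varphi(y)$ and $c=\varphi(z)$. Then
$$h(x,z)-h(x,y)-h(y,z)=[b-\Phi_a(y)]+[\Phi_a(z)-\Phi_b(z)]+2N[(c-a)_+-(b-a)_+-(c-b)_+].$$
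The first term is at most $100N\|x-y\|^2$. If $a\ge b$, the other two are nonpositive. If $a<b$, let $t$ be the point of $[a,b]$ nearest to $c$. The third term then equals $-2N(b-t)$. We have $\Phi_a(z)=\Phi_t(z)$, since either $t=a$ or $c\ge t>a$. Hence the second term is at most $2N(b-t)$. In both cases
$$h(x,z)-h(x,y)-h(y,z)\le100N\|x-y\|^2 .$$
The quadratic part of $f$ contributes at most
$$2\beta\|x-y\|\|y-z\|\le\frac{\beta^2}{L_2}\|x-y\|^2+L_2\|y-z\|^2 .$$
Since $100N/\mu=102400N^3$, condition (1.2) follows. □

### 3.2 The Bound for Arbitrary Methods

**Theorem 3.4.** *Let $\kappa\ge2$, $\chi\ge500^3$, $R>0$, $T\in\mathbb N$ and $n\ge\chi(T+\chi^{1/3})$. Take $C=\mathbb R^n_+$ and $x^0=0$. For every method making at most $T$ queries there is a continuous $f\in\mathcal F(\beta,L_1,L_2)$ with $\|x^*\|\le R$ such that, with probability at least $0.99$, the output $\hat x$ satisfies*
$$\|\hat x-x^*\|\ge\frac R4\exp\Big(-\frac{300\,T}{\chi^{1/3}}\Big).$$

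*Proof.* Let $N:=\lfloor\chi^{1/3}/52\rfloor\ge9$ and $M:=4T+N$. Then $102400N^3\beta\le\frac34L_1$ and $\beta^2/L_2\le\frac14L_1$, so Proposition 3.3 applies. By rescaling we may take $R=q\sqrt N\ge\|p\|$. We may also assume that exactly $T$ queries $x^1,\dots,x^T$ are made, and we write $x^{T+1}=\hat x$. Fix the seed and draw $\pi$ uniformly at random.

By Lemma 3.1(ii), the conditions $\varphi(x)\ge t_k$ and $\varphi_k(x)\ge t_k$ are equivalent for $x\in C$. When they hold, we have $\varphi(x)=\varphi_k(x)$ and $(\varphi-\varphi(x))_+=(\varphi_k-\varphi(x))_+$ on $C$, while $\Phi_{\varphi(x)}$ involves only the $\varphi_j$ with $j\le k+2$. The section $f(x,\cdot)$ is then determined by $x$ and $\pi(1),\dots,\pi(k+2)$.

Consider the modified run that is aborted as soon as a query $x^i$ satisfies $\varphi(x^i)<t_{4i-2}$, all later points being set to $0$. In this run $x^{i+1}$ is a function of $\pi(1),\dots,\pi(4i)$.

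For $0\le i\le T$, write $k=4i$ and $x=x^{i+1}$. Call $x$ *near* if $\|x-p^k\|\le37\sqrt Nq^{k+1}$. If $x$ is near, let
$$J_i:=\{l\notin\{\pi(1),\dots,\pi(k)\}:\ x_l>q^{k+1}/N\},$$
and otherwise let $J_i:=\emptyset$. Then $|J_i|\le1369N^3$. Given $\pi(1),\dots,\pi(k)$, each later value of $\pi$ is uniform on the unused indices. Hence, outside an event of probability at most
$$\frac{1369N^3(T+N)}{n-M}<0.01,$$
we have
$$\pi(4i+1)\notin J_i\quad(0\le i<T),\qquad\pi(4T+1),\dots,\pi(4T+N)\notin J_T.\tag{3.5}$$

Assume (3.5). Suppose that $i<T$ and $\varphi(x)<t_{k+2}$. Lemma 3.1(i) gives $\|x-p\|\le36\sqrt Nq^{k+2}$, so $x$ is near by (3.1). It also gives
$$x_{\pi(k+1)}>q^{k+1}-q^{k+2}=q^{k+1}/N,$$
contrary to (3.5). Thus the modified run is never aborted, and it coincides with the true run.

Now let $i=T$. If $\hat x$ is not near, then $\|\hat x-p\|\ge36\sqrt Nq^{k+1}$. If it is near, then by (3.5) there are $N$ coordinates of $p-\hat x$ that are at least
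$$q^{k+1}(q^{N-1}-1/N)\ge q^{k+1}(1/e-1/9)\ge q^{k+1}/4 .$$
In both cases $\|\hat x-p\|\ge\frac14q^{4T}R$. Since $q\ge e^{-1/(N-1)}$ and $N-1\ge\chi^{1/3}/75$, this is the required estimate. Averaging over the seed, we find one $\pi$ for which it holds with probability at least $0.99$. □

**Remark 3.5.** A polynomial dependence on $\chi$ persists without constraints. Take $C=\mathbb R^n$ and replace $g_k(z)$ by $\max\{g_k(z),\,2N\max_l(-z_l)_+\}$. In the proof of Lemma 3.1(ii) we now get $g_M\le q^{k+1}+g_M/(2N)$. Hence $(1+1/N)g_M^2\le(1-N^{-2})t_k$, which is enough. The constant $10$ in Lemma 3.1(iii) becomes $20N$, and $100N$ in Lemma 3.2(c) becomes $400N^3$. The rest of the argument is unchanged, with $N$ of order $\chi^{1/5}$. For $\kappa\ge2$ and sufficiently large $\chi$ and $n$, this gives a lower bound of order $\chi^{1/5}\log\frac R{4\varepsilon}$.

## 4 Algorithms and Their Complexity

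In this section $f\in\mathcal F(\beta,L_1,L_2)$, $L_2\le L_1$ and $\kappa\ge1$. We put $r:=\sqrt{L_2/L_1}\le1$, so that $L_1r^2=L_2=Lr$.

### 4.1 The Monotone Case

**Proposition 4.1.** *If $f$ is monotone, then (1.2) holds with the constants $8L$ and $4L$. Consequently, for $\varepsilon\le R/2$, the extragradient method reaches $\|x-x^*\|\le\varepsilon$ with $O(\kappa\log(R/\varepsilon))$ sections.*

*Proof.* Let $m=\lceil1/r\rceil$ and $u_i=x+\frac im(y-x)$. Then $L_1/m\le L$ and $mL_2\le2L$. Applying (1.2) along the $u_i$, first forwards and then backwards, we get
$$f(x,z)\le\sum_{i=1}^mf(u_{i-1},u_i)+f(y,z)+L\|x-y\|^2+2L(\|x-y\|+\|y-z\|)^2,$$
$$0=f(y,y)\le\sum_{i=1}^mf(u_i,u_{i-1})+f(x,y)+3L\|x-y\|^2 .$$
Adding these inequalities and using monotonicity proves the first claim.

An extragradient step [10] from $x$ takes the minimizer $y$ of $\rho f(x,\cdot)+\frac12\|\cdot-x\|^2$ on $C$, and then the minimizer $x^+$ of $\rho f(y,\cdot)+\frac12\|\cdot-x\|^2$. The optimality conditions give
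$$\rho[f(x,x^+)-f(x,y)]\ge\langle x-y,x^+-y\rangle,\qquad\rho[f(y,x^*)-f(y,x^+)]\ge\langle x-x^+,x^*-x^+\rangle.$$
Add them and take $\rho=1/(32L)$. By the first claim and (2.1),
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac12\|x-y\|^2-\tfrac1{16\kappa}\|y-x^*\|^2\le\big(1-\tfrac1{32\kappa}\big)\|x-x^*\|^2.\quad\square$$

### 4.2 Comparison of Sections

We return to the general case. Let $K\subseteq C$ be convex with diameter at most $D$, and let $E:=LD^2$. For $u,u',z\in K$ with $\|u-u'\|\le rD$, condition (1.2) gives
$$f(u,z)\le f(u,u')+f(u',z)+2L_2D^2.\tag{4.1}$$
We say that a segment $[a,v]$ *descends with slope* $s\ge0$ if $f(u,u')\le-s\|u-u'\|$ whenever $u\in[a,v]$ and $u'\in[u,v]$.

**Lemma 4.2.** (i) *If $[a,v]\subseteq K$ descends with slope $s$, then for all $z\in K$*
$$f(a,z)-f(v,z)\le-(s-2LD)\|a-v\|+2L_2D^2\le-s\|a-v\|+4E.$$

(ii) *If $a,y\in K$, $v\in[a,y]$ and $f(v,y)\le-\gamma-4E$ with $\gamma>0$, then $[a,v]$ descends with slope $\gamma/\|a-y\|$.*

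*Proof.* (i) Cut $[a,v]$ into $\lceil\|a-v\|/(rD)\rceil$ equal steps and sum (4.1).

(ii) Given $u\in[a,v]$ with $u\ne v$, cut $[u,v]$ into $m=\lceil1/r\rceil\le2/r$ equal steps $u=u_0,\dots,u_m=v$. If $f(u_i,y)\le0$, then $f(u_{i-1},u_i)\le0$ by (F1), and so $f(u_{i-1},y)\le f(u_i,y)+2L_2D^2$. Backward induction gives $f(u,y)\le-\gamma$, which also holds for $u=v$. Convexity of $f(u,\cdot)$ finishes the proof. □

We call $x$ *anchored at* $a$ if either $x=a$, or there is $x'\in[x,a]$ with $0<\|x'-x\|\le rD$ and $f(x',x)\le0$. The next lemma carries a section across a triangle along a discrete level curve.

**Lemma 4.3.** *Let $a,x,y\in K$, where $x$ is anchored at $a$ and $f(x,y)\le-8E$. Then there is $v\in[a,y]$ such that*
$$|f(x,z)-f(v,z)|\le8E\quad\forall z\in K.$$

*Proof.* Assume $x\ne a$. Put $u_0=x$, $b_0=a$, $h_1=\|x'-x\|$, and $h_i=rD$ for $i\ge2$. Let $T_i$ be the projection onto $B(u_{i-1},h_i)$. We shall choose $b_i\in[b_{i-1},y]$ so that $u_i:=T_i(b_i)$ satisfies
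$$f(u_{i-1},u_i)\le0,\qquad f(u_i,u_{i-1})\le0.\tag{4.2}$$
We stop with $v:=u_i$ as soon as $u_i=b_i$.

For any sequence of this kind,
$$\|u_i-u_{i-1}\|=\|u_{i-1}-b_i\|-\|u_i-b_i\|\le\|u_{i-1}-b_{i-1}\|-\|u_i-b_i\|+\|b_i-b_{i-1}\|.$$
Its total length is therefore at most $\|x-a\|+\|a-y\|\le2D$. All steps except possibly the first and the last have length $rD$, so there are at most $4/r$ steps. By (4.1) and (4.2), $|f(x,z)-f(u_i,z)|\le8E$ for every constructed $u_i$ and every $z\in K$. In particular $f(u_i,y)\le0$.

It remains to show that step $i$ can be made when $u_{i-1}\ne b_{i-1}$. The function $\theta(b):=f(u_{i-1},T_i(b))$ is continuous on $[b_{i-1},y]$ by (F2), and $\theta(y)\le0$ by convexity. If $\theta(b_{i-1})\ge0$, let $b_i$ be a zero of $\theta$. Then (4.2) follows from (1.1).

For $i\ge2$ we always have $\theta(b_{i-1})\ge0$, by (F1), because $u_{i-1}$ lies strictly between $u_{i-2}$ and $b_{i-1}$ and $f(u_{i-1},u_{i-2})\le0$. If $i=1$ and $\theta(a)<0$, take $b_1=a$. Then $u_1=x'$ and (4.2) holds. □

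### 4.3 An Algorithm for Large Gaps

Let $Q\subseteq C$ be closed and convex with diameter at most $1$. For $x\in Q$ define the *gap*
$$G(x):=-\min_{z\in Q}f(x,z)\ge0.$$
Let $A$ be a sufficiently large absolute constant, and let $AL\le\Delta\le2L_1$. Before Theorem 4.9, the constants in $O(\cdot)$ are absolute and independent of $A$. A term $O(L)$ is therefore an arbitrarily small multiple of $\Delta$. Note that
$$L_2\sqrt{L_1/\Delta}=L\sqrt{L_2/\Delta}\le L.\tag{4.3}$$

**Algorithm 4.4.** *Initialization:* Take $x\in Q$ with $G(x)\le\Delta$. Set $c:=x$, $\tau:=\frac14\sqrt{\Delta/L_1}$ and $\delta:=\sqrt{\tau/2}$. Perform the following steps $\lceil10/\tau\rceil$ times, and then return $x$.

*Step 1:* Query $u:=x+\tau(c-x)$. Let $y$ minimize $f(u,\cdot)$ on
$$Y:=x+\tau\big((Q\cap B(c,\delta))-x\big).$$

*Step 2:* Query $y$, and let $S:=\{z\in Q:f(y,z)\le-\Delta/2\}$. If $S=\emptyset$, return $y$. Otherwise put $b:=P_S(c)$ and $v:=x+\frac\tau2(b-x)$.

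*Step 3:*

a) If $f(y,v)\ge0$, put $x^+:=v$ and keep $c$.

b) Otherwise, let $x^+$ be the first point of $[x,v]$ with $f(y,x^+)\le0$, and replace $c$ by $b$.

In both cases replace $x$ by $x^+$.

**Proposition 4.5.** *Algorithm 4.4 uses $O(\sqrt{L_1/\Delta})$ sections and returns a point with gap at most $\frac34\Delta$.*

*Proof.* We may assume that it does not return in Step 2. Write $x^+=x+t(b-x)$. Both $x^+$ and $y$ lie in $x+\tau(Q-x)$, so $L_1\|x^+-y\|^2\le\Delta/16$.

In case a), and also in case b) when $x^+\ne x$, we have $f(y,x^+)\ge0$. Then $f(x^+,y)\le0$, and (1.2) gives
$$f(x^+,b)\le-\Delta/2+\Delta/16+L_2\le-\Delta/4-4L.$$
By Lemma 4.2 with $K=Q$,
$$f(x,z)\le f(x^+,z)-t\Delta/8+2L_2\quad\forall z\in Q.\tag{4.4}$$
Here $t=\tau/2$ in case a). If $x^+=x$ in case b), then (4.4) holds with $t=0$.

By (1.2) and the choice of $y$, every $y'\in Y$ satisfies
$$f(y,y')\ge-5L_1\tau^2\delta^2>-\tau\Delta/4 .$$
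In case b), convexity on $[v,b]$ gives $f(y,x+\tau(b-x))\le-\tau\Delta/4$. Hence $\|b-c\|>\delta$ in that case.

Suppose that the output $\bar x$ satisfies $f(\bar x,z)<-\frac34\Delta$ for some $z\in Q$. By (4.3) and (4.4), every iterate satisfies $f(x,z)\le-\frac34\Delta+O(L)$. In case b) we then have
$$f(y,z)\le f(y,x^+)+f(x^+,z)+\Delta/16+L_2\le-\Delta/2 .$$
Thus $z\in S$ and $\|b-z\|^2\le\|c-z\|^2-\delta^2$. So case b) occurs at most $2/\tau$ times, and case a) at least $8/\tau$ times. Summing (4.4), we find that the initial point satisfies $f(x,z)\le-\frac54\Delta+O(L)<-\Delta$. This contradicts $G(x)\le\Delta$. □

### 4.4 An Algorithm for Small Gaps

The second algorithm keeps two points far apart. By strong pseudomonotonicity, one of them can always descend towards the other with slope of order $\beta$. We convert that descent into a steep one. Put
$$\ell:=\frac1{48},\qquad\eta:=\frac{\ell}{2560\kappa},\qquad E:=16L\eta^2,$$
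so that $\beta\ell\eta/8=20E$.

**Algorithm 4.6.** *Initialization:* Take two points of $Q$ at distance at least $3\ell$, both with gap at most $\Delta+20L$.

*Step 1:* Query their midpoint $m$. Let $a$ be one of the two points for which $f(m,\cdot)\ge0$ on $[m,a]$. Such a point exists by (F1). Query the points $x'$ and $x$ of $[a,m]$ at distances $\eta/2$ and $\eta$ from $a$.

*Step 2:* If $G(x)\le\Delta/2$, return $x$. Otherwise let $y$ minimize $f(x,\cdot)$ on $Q\cap B(x,\eta)$.

*Step 3:* Move $a$ to the first point $a^+$ of $[a,y]$ with $f(x',a^+)\le-8E$. If the moves made by this point now have total length at least $\ell$, return it. Otherwise go to Step 1.

**Proposition 4.7.** *Suppose that $\kappa^2\Delta/\beta\le\sqrt{L_1/\Delta}$. Then Algorithm 4.6 is well defined, uses $O(\kappa^2\Delta/\beta)$ sections, and returns a point with gap at most $(1-\ell/16)\Delta$.*

*Proof.* In Step 1 the two points are at distance at least $\ell$. By (1.1), $f(u,m)\le-\beta\|u-m\|^2$ for $u\in[a,m]$. By convexity, $[a,x]$ descends with slope $\beta\ell/4$. In particular, $x$ and $x'$ are anchored at $a$.

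We use Subsection 4.2 with $K=Q\cap B(x,2\eta)$ and $D=4\eta$. Lemma 4.2(i) gives
$$f(a,z)\le f(x',z)-16E,\qquad f(x',z)\le f(x,z)-16E\quad\forall z\in K.\tag{4.5}$$

If the algorithm does not return in Step 2, then $f(x,y)\le-\eta\Delta/2$ by convexity. Lemma 4.3 yields $v\in[a,y]$ with
$$f(x,v)\le8E,\qquad f(v,y)\le-\eta\Delta/2+8E\le-\eta\Delta/4-4E.$$
By (4.5), $f(x',v)\le-8E$. So $a^+$ exists and lies in $[a,v]$. Since $\|a-y\|\le2\eta$, Lemma 4.2(ii) shows that $[a,a^+]$ descends with slope $\Delta/8$. Lemma 4.2(i), applied in $Q$, then gives
$$G(a^+)\le G(a)-(\Delta/8-2L)\|a-a^+\|+2L_2.\tag{4.6}$$

Next apply Lemma 4.3 in $K$ to the points $a,x',a^+$. Together with Lemma 4.2(i), it yields $v'\in[a,a^+]$ such that
$$f(x',z)\le f(v',z)+8E\le f(a^+,z)+12E\quad\forall z\in K.$$
Combining this with (4.5), we obtain
$$f(a,z)\le f(a^+,z)-4E\quad\forall z\in Q\cap B(a,\eta).\tag{4.7}$$

Let $J:=\lfloor\Delta/(2E)\rfloor+1$ and $I:=J\lceil\ell/\eta\rceil=O(\kappa^2\Delta/\beta)$. The hypothesis and (4.3) give $L_2I=O(L)$. By (4.6), each of the two points has gap at most $2\Delta$ during its first $I$ moves.

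Suppose that $J$ consecutive moves among these, leading from $a$ to $z$, had total length at most $\eta$. Summing (4.7) would give $f(a,z)\le-4EJ<-2\Delta$, which is impossible. Hence a point travels at least $\ell$ within $I$ moves, and the algorithm stops within $2I$ iterations. By (4.6), a point returned in Step 3 has gap at most
$$\Delta-\ell\Delta/8+O(L)\le(1-\ell/16)\Delta.\quad\square$$

### 4.5 A Linearly Convergent Method

Fix $w\in C$ and let $Q:=C\cap B(w,\frac12)$. While points of $Q$ are being queried, we keep the closed convex set
$$W:=\{z\in C:\ f(u,z)\le-AL\ \text{ for every }u\text{ queried so far}\}.$$

**Proposition 4.8.** *With $O((\kappa^2\chi)^{1/3})$ queries, all in $Q$, one can ensure that $W\cap B(w,\frac14)=\emptyset$ or $W\subseteq Q$.*

*Proof.* We stop as soon as the conclusion holds. Until then $W\cap Q$ contains a segment of length $\frac14$, and hence a point at distance at least $\frac18$ from any given point.

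*A line search.* For $a\ne b$ in $Q$, put $m=\lceil1/r\rceil$ and $u_i=a+\frac im(b-a)$. If $f(u_i,u_{i+1})>0$, then $f(u_{i+1},u_i)<0$ by (1.1), and so $f(u_{i+1},u_{i+2})>0$ by (F1), provided $i+2\le m$. Bisection therefore finds, with $O(\log(2/r))$ queries, the least $j$ such that $f(u_j,u_{j+1})>0$. We take $j=m$ if there is none, and put $\omega(a,b):=u_j$.

This point is anchored at $a$, with $D=1$. Every grid step $u\to u'$ towards $u_j$ satisfies $f(u,u')\le0$. If $v\in[a,b]$ and $f(v,b)\le0$, the same is true of the step from $v$ to the first grid point in $[v,b]$. By (4.1),
$$G(\omega(a,b))\le G(v)+6L\quad\text{whenever }v\in[a,b],\ f(v,b)\le0.\tag{4.8}$$

*Finding a second point.* Let $G(x)\le\Delta$. For $i=1,2,3$ in turn, choose $a_i$ in the current set $W\cap Q$ with $\|a_i-x\|\ge\frac18$. For $i=1,2$, compute and query $x_i:=\omega(a_i,x)$ before choosing $a_{i+1}$. Then $G(x_i)\le\Delta+6L$, and $f(x_i,a_j)\le-AL$ for $i<j$.

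Among three nonzero vectors, two make an angle of at most $120^\circ$. So for some $i<j$ the segment $[a_i,a_j]$ is at distance at least $\frac1{16}=3\ell$ from $x$. Lemma 4.3, applied in $Q$ to $a_i,x_i,a_j$, gives $v\in[a_i,a_j]$ with $G(v)\le\Delta+14L$ and $f(v,a_j)<0$. In particular $a_i\ne a_j$. By (4.8), the pair $x$, $\omega(a_i,a_j)$ is a valid input for Algorithm 4.6.

*Reducing the gap.* Query $w$ and start from a minimizer $x$ of $f(w,\cdot)$ on $Q$. By (1.2), $G(x)\le\Delta:=2L_1$. As long as $\Delta\ge AL$, perform the following stage. If $\sqrt{L_1/\Delta}<\kappa^2\Delta/\beta$, run Algorithm 4.4. Otherwise find a second point and run Algorithm 4.6. Replace $x$ by the output and $\Delta$ by $(1-\ell/16)\Delta$.

Each stage preserves $G(x)\le\Delta$. Once $\Delta<AL$, a query at $x$ makes $W\cap Q$ empty. There are $O(\log(2/r))$ stages, and each costs
$$O\big(\min\{\sqrt{L_1/\Delta},\ \kappa^2\Delta/\beta\}+\log(2/r)\big)$$
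queries. The two terms in the minimum cross at the value $(\kappa^2\chi)^{1/3}$, and the minimum decays geometrically on either side of the crossing. Since $1/r=\chi/\kappa\le\chi$, the total is
$$O\big((\kappa^2\chi)^{1/3}+\log^2(2\chi)\big)=O\big((\kappa^2\chi)^{1/3}\big).\quad\square$$

**Theorem 4.9.** *Let $L_2\le L_1$, $\kappa\ge1$ and $0<\varepsilon\le R/2$. There is a deterministic method that, for every $C$ and every $f\in\mathcal F(\beta,L_1,L_2)$, finds $\hat x\in C$ with $\|\hat x-x^*\|\le\varepsilon$ using*
$$O\big(\kappa^{5/3}\chi^{1/3}\log(R/\varepsilon)\big)$$
*sections. The implied constant is absolute.*

*Proof.* Suppose that $w\in C$ and $\|w-x^*\|\le R$. Rescale so that $R=4\sqrt{A\kappa}$, and apply Proposition 4.8, starting with $W=C$. If the final $W$ is nonempty and misses $B(w,\frac14)$, put $w^+:=w+\frac14e$, where $e$ is the unit vector from $w$ towards $P_W(w)$. Otherwise put $w^+:=w$. In both cases $w^+\in C$. We claim that
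$$\|w^+-x^*\|^2\le R^2-\frac1{16}=\Big(1-\frac1{256A\kappa}\Big)R^2.\tag{4.9}$$

If $\|w-x^*\|<R/2$, then $\|w^+-x^*\|\le\frac34R$, and (4.9) holds. Otherwise, (2.1) gives $f(u,x^*)\le-\beta R^2/16=-AL$ for all $u\in Q$. Thus $x^*\in W\setminus Q$, so $W$ misses $B(w,\frac14)$. The projection inequality gives
$$\langle e,x^*-w\rangle\ge\|P_W(w)-w\|\ge\tfrac14,$$
and (4.9) follows by expanding the square.

Starting from $w=x^0$, repeat this step $O(\kappa\log(R/\varepsilon))$ times, updating the distance bound by (4.9). □

Theorems 3.4 and 4.9 together give the exact order.

**Corollary 4.10.** *Fix $\kappa\ge2$. For $\chi\ge\max\{500^3,\kappa\}$ and $\varepsilon\le R/16$, the least number of sections that guarantees accuracy $\varepsilon$ on $\mathcal F(\beta,L_1,L_2)$, over all feasible sets and dimensions, is*
$$\Theta\big((L_1/\beta)^{1/3}\log(R/\varepsilon)\big).$$
*This holds both for deterministic methods and for randomized methods with success probability $1/2$. The constants depend only on $\kappa$.*

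## 5 Conclusion

For fixed $\sqrt{L_1L_2}/\beta\ge2$, the factor $L_1/\beta$ in the iteration bound of Duc, Muu and Quy can be replaced by its cube root when sections are counted, and by nothing of smaller order. For monotone bifunctions the factor disappears, so the cube root is a cost of pseudomonotonicity itself. We have not determined the sharp dependence on $\kappa$ when it grows with $L_1/\beta$, the sharp exponent for $C=\mathcal H$, or whether the upper bound can be attained with the same number of strongly convex programs.

## References

[1] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian, Acceleration with a ball optimization oracle, arXiv:2003.08078 (2020).

[2] P.M. Duc, L.D. Muu and N.V. Quy, Solution-existence and algorithms with their convergence rate for strongly pseudomonotone equilibrium problems, *Pac. J. Optim.* 12 (2016) 833–845.

[3] D.V. Hieu, New inertial algorithm for a class of equilibrium problems, arXiv:1710.06544 (2017).

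[4] D.V. Hieu, The convergence rate of a golden ratio algorithm for equilibrium problems, arXiv:1810.03564 (2018).

[5] D.V. Hieu, J.J. Strodiot and L.D. Muu, Modified golden ratio algorithms for solving equilibrium problems, arXiv:1907.04013 (2019).

[6] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, New variants of bundle methods, *Math. Program.* 69 (1995) 111–147.

[7] G. Mastroeni, On auxiliary principle for equilibrium problems, in *Equilibrium Problems and Variational Models*, P. Daniele, F. Giannessi and A. Maugeri (eds.), Kluwer, Dordrecht, 2003, pp. 289–298.

[8] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[9] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[10] T.D. Quoc, L.D. Muu and V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, *Optimization* 57 (2008) 749–776.

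[11] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] B. Woodworth and N. Srebro, Lower bound for randomized first order convex optimization, arXiv:1709.03594 (2017).

[13] J. Zhang, M. Hong and S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, *Math. Program.* 194 (2022) 901–935.
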